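\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbb{R}}

\title{Shapley Value Fairness by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bei, Lu, Wu and Zhou showed that divisible items can be allocated, without money, so that each of $n$ agents receives a $1/(\ln n+1)$ fraction of her Shapley value in the welfare maximization game. Their theorem assumes concave, non-decreasing, continuous valuations that vanish on the empty bundle. Under the same assumptions, we prove it by a short induction on the number of agents. The proof uses only two properties of the set of attainable utility vectors: it is convex, and it contains each coalition's vector of marginal contributions.

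The same recursion gives the ratio $\ln D+1$ whenever $D\ge1$ and all agents can simultaneously obtain a $1/D$ fraction of their value for the whole supply. This includes capped valuations with maximum aggregate demand $D$. For completeness, we also derive the matching lower bounds and the refined bounds for linear valuations, all from one formula for single-item instances.
\end{abstract}

\section{Introduction}

When valuations measure what agents produce from resources, it is reasonable to ask that each agent's share reflect what she adds to the total. The Shapley value~\cite{shapley} measures this addition: the agents arrive in random order, and each is credited with the expected increase in optimal welfare that her arrival causes. Without money, it may be impossible to give everyone this much. Bei, Lu, Wu and Zhou~\cite{blwz} therefore introduced \emph{Shapley value fairness} (SVF), calling an allocation $\alpha$-SVF if every agent obtains a $1/\alpha$ fraction of her Shapley value. Their main result is that, for concave valuations, the best guarantee is $\alpha=\Theta(\ln n)$.

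A small example shows how the logarithm arises from an induction. Agents A, B and C share one divisible item, which they value linearly at $18$, $12$ and $6$ per unit. Figure~\ref{fig:example} splits their Shapley values according to who arrives last.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|ccc|}
\hline
Expected contribution of & A & B & C\\
\hline
A arrives last & \textbf{6} & 9 & 3\\
B arrives last & 15 & \textbf{0} & 3\\
C arrives last & 12 & 6 & \textbf{0}\\
\hline
Average (Shapley value) & 11 & 5 & 2\\
\hline
\end{tabular}
\caption{Shapley values conditioned on the last arrival.}
\label{fig:example}
\end{figure}

The diagonal entries come from three different orders, yet a single allocation delivers all of them, namely the one that maximizes welfare. They enter the average with weight $1/3$. The remaining entries of each row are the Shapley values of a two-agent instance, which by induction can be delivered up to a factor $1+1/2$. Mixing these allocations gives the factor $1+1/2+1/3$. The general proof is the same.

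\subsection{Our Results}

Throughout, valuations are concave, non-decreasing, continuous, and zero on the empty bundle. Our contribution is a simpler proof of the main theorem of~\cite{blwz}. We show by induction that an $H_n$-SVF allocation exists, where $H_n=\sum_{s=1}^n1/s\le\ln n+1$ (Theorem~\ref{thm:main}).

The proof in~\cite{blwz} works with quantities of items. It gives each agent a temporary bundle in every arrival order, and bounds her Shapley value by her value for the expected bundle. These bundles exceed the supply. The proof therefore computes their total, item by item and position by position, rescales them, and uses concavity a second time to control the loss. Our proof works with utility vectors. It needs no temporary bundles, no count of resources and no rescaling, and it uses concavity only to see that the attainable utility vectors form a convex set. We keep one inequality from~\cite{blwz}, whose proof takes two sentences (Lemma~\ref{lem:marginal}).

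For capped valuations with maximum aggregate demand $D\in[1,n]$, Bei et al.\ refine their count of resources and obtain the ratio $\ln D+2$. Our recursion gives
\[
h(n,D):=\sum_{s=1}^n\min\Bigl\{\frac1s,\frac Dn\Bigr\}\le\ln D+1
\]
under a weaker hypothesis that does not mention caps: some allocation gives every agent a $1/D$ fraction of her value for the whole supply (Theorem~\ref{thm:capped}). The ratios $H_n$ and $h(n,D)$ are best possible (Theorem~\ref{thm:lower}). Both sums already occur in intermediate steps of~\cite{blwz}, so we claim no credit for the sharper constants.

To cover all the worst-case approximation ratios of~\cite{blwz}, we also prove their bounds for linear valuations (Theorem~\ref{thm:linear}). That part and the lower bounds follow~\cite{blwz} closely, with one formula replacing several separate calculations. We do not revisit their sampling algorithm, which is independent of the existence proof.

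\subsection{Related Works}

Moulin~\cite{moulin} studied the Shapley value of the welfare game as a rule for fair division with money. The approximation problem without money is due to Bei et al.~\cite{blwz}, and theirs is the only earlier proof of the theorem that we know.

Our ingredients are classical, and we prove each one where it is used. The recursion that expresses the Shapley value through games with one player fewer is known from Maschler and Owen~\cite{mo} and Sprumont~\cite{sprumont}, and is closely related to the potential of Hart and Mas-Colell~\cite{hmc}. The inequality in Lemma~\ref{lem:marginal} is Lemma~3.2 of~\cite{blwz}, and amounts to the non-negativity of Clarke's payments~\cite{clarke}. The hypothesis of Theorem~\ref{thm:capped} compares utilities with the ideal point of Kalai and Smorodinsky~\cite{ks}. The decomposition in Lemma~\ref{lem:formula} adapts Littlechild and Owen's treatment of airport games~\cite{lo}.

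Harmonic numbers accompany the Shapley value in other problems as well. They bound the inefficiency of Shapley cost sharing~\cite{rs}, and they normalize the distribution over coalitions that Kolpaczki et al.~\cite{kbmh} use for estimation.

\section{Preliminaries}

There are $n$ agents $N=[n]=\{1,\dots,n\}$ and a set $M$ of $m$ divisible items, each in unit supply. Agent $i$ has a concave, non-decreasing, continuous valuation $v_i:[0,1]^m\to\bR_{\ge0}$ with $v_i(\mathbf 0)=0$. An \emph{allocation} $\bx=(x_1,\dots,x_n)$ consists of bundles $x_i\in[0,1]^m$ with $\sum_i x_i\le\one$. The model of~\cite{blwz} requires equality here. This makes no difference, because handing out leftovers harms nobody. The welfare of a coalition $S\subseteq N$ is
\[
f(S)=\max_{\bx}\sum_{i\in S}v_i(x_i).
\]

\subsection{Shapley Value Fairness}

We attach two vectors in $\bR^N$ to each coalition $S$. Both are zero outside $S$.

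\begin{definition}[Marginal Contributions and Shapley Value]
The vector $\Delta(S)$ has entries $\Delta_i(S)=f(S)-f(S\setminus\{i\})$. For $i\in S$, the Shapley value $\phi_i(S)$ is the expected increase in $f$ caused by $i$ when the members of $S$ arrive in uniformly random order. We write $\phi=\phi(N)$.
\end{definition}

\begin{definition}[Shapley Value Fairness~\cite{blwz}]
For $\alpha\ge1$, an allocation $\bx$ is $\alpha$-SVF if $v_i(x_i)\ge\phi_i/\alpha$ for all $i\in N$.
\end{definition}

\subsection{Attainable Utilities}

Let
\[
U=\{u\in\bR^N:\text{some allocation $\bx$ has $v_i(x_i)\ge u_i$ for all $i$}\}.
\]
An $\alpha$-SVF allocation exists exactly when $\phi\in\alpha U$. The set $U$ is downward closed. It is also convex: if $\bx$ attains $u$ and $\bx'$ attains $u'$, then by concavity $\lambda\bx+(1-\lambda)\bx'$ attains $\lambda u+(1-\lambda)u'$ for $\lambda\in[0,1]$. Hence
\begin{equation}\label{eq:add}
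\alpha U+\beta U\subseteq(\alpha+\beta)U\qquad\text{for all }\alpha,\beta\ge0.
\end{equation}

\section{Shapley Value Fairness for Concave Valuations}

We prove the main theorem first, then its refinement for capped valuations, and then the lower bounds for both.

\subsection{Logarithmic Approximation by Induction}

\begin{theorem}[Upper Bound]\label{thm:main}
Every instance with concave valuations has an $H_n$-SVF allocation, and hence a $(\ln n+1)$-SVF allocation.
\end{theorem}

We start by observing that all members of a coalition can be given their marginal contributions at once.

\begin{lemma}\label{lem:marginal}
For every $S\subseteq N$, we have $\Delta(S)\in U$.
\end{lemma}
\begin{proof}
Let $\bx$ maximize the welfare of $S$. For $i\in S$, the bundles of the other members show that $f(S\setminus\{i\})\ge f(S)-v_i(x_i)$, so $\bx$ attains $\Delta(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
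We show that $\phi(S)\in H_sU$ by induction on $s=|S|$. For $s=0$ this holds with $H_0=0$. For $s\ge1$, condition on the member $j$ who arrives last. She contributes $\Delta_j(S)$, and the others, who arrive in uniformly random order, contribute $\phi(S\setminus\{j\})$ in expectation. Averaging over $j$ gives
\begin{equation}\label{eq:rec}
\phi(S)=\frac1s\,\Delta(S)+\frac1s\sum_{j\in S}\phi(S\setminus\{j\}).
\end{equation}
The first term lies in $\frac1sU$ by Lemma~\ref{lem:marginal}. The second lies in $H_{s-1}U$ by induction and convexity. By~\eqref{eq:add}, their sum lies in $H_sU$.
\end{proof}

\paragraph{Remarks.}
Unrolled, the induction mixes the optimal allocations of the non-empty coalitions, giving weight $1/\bigl(H_n\,s\binom ns\bigr)$ to each coalition of size $s$. These weights are the sampling distribution of~\cite{kbmh}, and the mixture is the allocation that~\cite{blwz} reaches by rescaling. Thus the rule is the same, and what becomes simpler is its analysis.

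The proof also applies unchanged to indivisible items with arbitrary monotone valuations that vanish on the empty set. Define $f$ by integral allocations, and define $U$ by the expected utilities of lotteries over them. Then $U$ is convex and Lemma~\ref{lem:marginal} holds, so some lottery gives each agent at least $\phi_i/H_n$ in expectation.

\subsection{Capped Concave Valuations}

Valuations are \emph{capped} if each agent has a demand vector $d_i\in(0,1]^m$ with $v_i(x)=v_i(\min\{x,d_i\})$, the minimum being taken coordinatewise. The \emph{maximum aggregate demand} is $D=\max_{e\in M}\sum_i d_i(e)\le n$. When $D\ge1$, the bundles $d_i/D$ form an allocation, and concavity gives
\[
v_i(d_i/D)\ge v_i(d_i)/D=v_i(\one)/D.
\]
This is all that we need from the caps. When $D<1$, all demands can be met, and the next theorem applies with $1$ in place of $D$.

\begin{theorem}\label{thm:capped}
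Let $1\le D\le n$, and suppose that the valuations are concave and some allocation gives every agent $i$ at least $v_i(\one)/D$. Then an $h(n,D)$-SVF allocation exists, and $h(n,D)\le\ln D+1$. In particular, this holds for capped valuations with maximum aggregate demand $D$.
\end{theorem}
\begin{proof}
Let $\bar\phi^s$ and $\bar\Delta^s$ be the averages of $\phi(S)$ and $\Delta(S)$ over the coalitions of size $s$. Averaging~\eqref{eq:rec} gives $\bar\phi^s=\bar\phi^{s-1}+\bar\Delta^s/s$, and so
\[
\phi=\sum_{s=1}^n\frac{\bar\Delta^s}{s}.
\]
By Lemma~\ref{lem:marginal} and convexity, the $s$-th term lies in $\frac1sU$. The lemma also gives $\Delta_i(S)\le v_i(\one)$, and only an $s/n$ fraction of the coalitions of size $s$ contain $i$. Hence the $i$-th entry of the $s$-th term is at most $v_i(\one)/n$, and by hypothesis this term lies in $\frac DnU$ as well. Taking the smaller factor for each $s$ and applying~\eqref{eq:add}, we get $\phi\in h(n,D)U$. Finally,
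\begin{equation}\label{eq:integral}
h(n,D)\le\int_0^n\min\Bigl\{\frac1t,\frac Dn\Bigr\}\,dt=1+\ln D,
\end{equation}
because the integrand is non-increasing.
\end{proof}

The hypothesis is strictly weaker than a bound on aggregate demand. For example, suppose that $m\le n$ items are interchangeable, with $v_i(x)=w_i\min\{1,\sum_e x(e)\}$ and $w_i>0$. Each agent can use a whole unit of any item, so the aggregate demand is $n$. Yet the equal split satisfies our hypothesis with $D=n/m$.

\subsection{Lower Bound for (Capped) Concave Valuations}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $1\le D\le n$ and $0<\epsilon<1$. There is a single-item instance with $n$ agents, capped linear valuations and aggregate demand $D$, in which every $\alpha$-SVF allocation has $\alpha\ge(1-\epsilon)h(n,D)$. For small $\epsilon$, this bound exceeds $\ln D$. For $D=n$, the valuations are linear and the bound is $(1-\epsilon)H_n$.
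\end{theorem}

We use the following formula. It is Theorem~B.1 of~\cite{blwz}, where it is proved by a case analysis and an interpolation for non-integral $1/d$. Cutting the values into layers, as in~\cite{lo} and in the uncapped Lemma~4.2 of~\cite{blwz}, avoids both.

\begin{lemma}\label{lem:formula}
Suppose there is one item and $v_i(x)=a_i\min\{x,d\}$, where $0<d\le1$ and $a_1\ge\dots\ge a_n>a_{n+1}=0$. Then
\[
\phi_i=\sum_{t=i}^n(a_t-a_{t+1})\min\Bigl\{\frac1t,d\Bigr\}.
\]
\end{lemma}
\begin{proof}
The welfare of $S$ under $\bx$ equals $\sum_t(a_t-a_{t+1})\sum_{i\in S\cap[t]}\min\{x_i,d\}$. The inner sum is at most $g_t(S)=\min\{1,d\,|S\cap[t]|\}$, and serving the demands of $S$ in order of index attains this bound for every $t$. Hence $f=\sum_t(a_t-a_{t+1})g_t$.

Agents outside $[t]$ add nothing to $g_t$. The agents in $[t]$ are interchangeable in $g_t$, and their contributions total $\min\{1,dt\}$ in every order. So each of them contributes $\min\{1/t,d\}$ in expectation. Summing over $t$ proves the formula.
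\end{proof}

In such an instance, an $\alpha$-SVF allocation has $a_ix_i\ge\phi_i/\alpha$ for all $i$. Since $\sum_i x_i\le1$, it follows that
\begin{equation}\label{eq:need}
\alpha\ge\sum_{i=1}^n\frac{\phi_i}{a_i}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As in~\cite{blwz}, we take geometrically decreasing values: $a_i=\epsilon^i$ for $i\le n$, and $d=D/n$. The term $t=i$ of Lemma~\ref{lem:formula} gives $\phi_i/a_i\ge(1-\epsilon)\min\{1/i,D/n\}$, so~\eqref{eq:need} gives $\alpha\ge(1-\epsilon)h(n,D)$. Moreover, $h(n,D)$ exceeds the integral of $\min\{1/t,D/n\}$ over $[1,n]$. By the evaluation in~\eqref{eq:integral}, that integral equals $1+\ln D-D/n\ge\ln D$.
\end{proof}

\section{Shapley Value Fairness for Linear Valuations}

Now let $v_i(x)=\sum_e v_i(e)x(e)$. Let $k$ be the number of distinct valuations, and let $\gamma$ be the largest ratio between two positive values for the same item. The estimates below are those of~\cite[Section~4]{blwz}, merged so that one sum gives the upper bounds in both $k$ and $\gamma$, and one instance gives all the lower bounds.

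\begin{theorem}\label{thm:linear}
For linear valuations, a $\min\{k,\ln\gamma+1,H_n\}$-SVF allocation can be computed in polynomial time. Conversely, given integers $n,k\ge1$ and a real $\gamma\ge1$, let
\[
\ell=\lfloor\min\{k,\ \log_2\gamma+1,\ \log_2(n+1)\}\rfloor.
\]
Some linear instance with $n$ agents, at most $k$ distinct valuations and value ratio at most $\gamma$ has no $\alpha$-SVF allocation with $\alpha<\ell/4$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Both utilities and $f$ are sums over items, hence so are Shapley values, and we may treat each item separately. Agents who value the item at zero contribute nothing and do not affect the contributions of others, so we discard them. If no agent remains, the item can go to anyone. Otherwise, let the remaining values be $a_1\ge\dots\ge a_p>a_{p+1}=0$, and compute $\phi$ for this item from Lemma~\ref{lem:formula} with $d=1$. Put $\rho=\sum_i\phi_i/a_i$. The shares $x_i=\phi_i/(\rho a_i)$ sum to $1$ and give each agent $\phi_i/\rho$.

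The lemma gives $\phi_i\le a_i/i$, so $\rho\le H_n$. It also gives
\[
\rho=\sum_{t=1}^p\frac{a_t-a_{t+1}}{t}\sum_{i=1}^t\frac1{a_i}\le\sum_{t=1}^p\Bigl(1-\frac{a_{t+1}}{a_t}\Bigr).
\]
At most $k$ terms on the right are non-zero and each is at most $1$, so $\rho\le k$. For $t<p$, the $t$-th term is at most $\ln(a_t/a_{t+1})$, so $\rho\le\ln\gamma+1$.

\smallskip
\emph{Lower bound.} Take one item. Split the agents into consecutive groups $G_1,\dots,G_\ell$, where $|G_j|=2^{j-1}$ for $j<\ell$ and $G_\ell$ contains the rest. Since $n\ge2^\ell-1$, every group satisfies $|G_j|\ge t_j/2$, where $t_j$ is its last index. Give the members of $G_j$ the value $2^{-j}$. There are $\ell\le k$ distinct values, with ratio $2^{\ell-1}\le\gamma$. For $i\in G_j$, the term $t=t_j$ of Lemma~\ref{lem:formula} gives $\phi_i/a_i\ge1/(2t_j)$. So each group adds at least $1/4$ to the sum in~\eqref{eq:need}.
\end{proof}

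\section{Conclusion}

The logarithmic guarantee for Shapley value fairness follows from conditioning on the last arrival. One allocation pays all the possible last agents, at a cost of $1/n$ in the ratio, and the rest is an average of smaller instances. The argument applies whenever the attainable utilities form a convex set that contains each vector $\Delta(S)$. For indivisible items it gives a guarantee only in expectation, and it would be interesting to know what can be guaranteed in every outcome of the lottery.

\end{document}
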